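# A SHORT PROOF THAT CONVEX, DECREASING, NONNEGATIVE COVARIANCES HAVE NONNEGATIVE DEFINITE MINIMAL CIRCULANT EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant embedding gives exact samples of a stationary Gaussian process at equispaced points on a line, provided that the embedding matrix is nonnegative definite. Dietrich and Newsam proved that the minimal embedding has this property whenever the covariances $r_0,\ldots,r_m$ are convex, decreasing, and nonnegative. We give a proof that consists of one telescoping sum and one sum of squares. It carries the overlap construction of trawl processes from the line to a cycle: up to a constant, the entries of the embedding are the areas in which rotated copies of a single staircase overlap. No Fourier analysis, summation by parts, or expansion in triangular covariances is needed. The argument also covers the sharp form of the theorem, in which nonnegativity of the sequence is relaxed to nonnegativity of the row sum of the embedding.

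**Key words.** circulant embedding, stationary Gaussian processes, convex sequences, Pólya's criterion, trawl processes

**AMS subject classifications.** 60G15, 65C10, 15B05, 42A82

**1. Introduction.** A standard way to simulate a stationary Gaussian process at $m+1$ equispaced points is to place its Toeplitz covariance matrix inside a circulant matrix, whose square root can be applied by the FFT (Davies and Harte [3]; Wood and Chan [13]; Dietrich and Newsam [4]). The output is exact if the circulant matrix is nonnegative definite, so one wants conditions that guarantee this in advance. The main theorem of Dietrich and Newsam [4, Theorem 2] supplies such a condition: if the covariances $r_0,\ldots,r_m$ are convex, decreasing, and nonnegative, then the minimal embedding, of order $2m$, is nonnegative definite.

Two routes to this theorem are well established. The first, taken in [4] after Zygmund [14, Chapter V], works with the eigenvalues. They are written as cosine sums and summed by parts twice. The signs of the resulting terms are then found from closed forms for the Dirichlet and Fejér kernels. Coeurjolly and Porcu [2] follow the same route for complex covariances.

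The second route is the usual one to Pólya's criterion (Pólya [10]; Feller [6, Chapter XV]). The covariance is expanded in triangular functions, with its second differences as weights, and each triangle is shown to be a covariance. For Pólya's criterion on the circle, see Gneiting [7], [8, Theorem 4]. This route gives the shortest earlier proof that we know.

Our purpose is to give a proof that needs neither the eigenvalues nor the expansion. We draw the first differences $r_k-r_{k+1}$ as a bar chart on a cylinder of circumference $2m$. By convexity the chart is a descending staircase. Its overlap with a copy rotated by $d\le m$ steps is therefore just its own tail, whose area telescopes to $r_d-r_m$. A matrix of overlap areas is a Gram matrix, and the theorem follows.

On the line, this way of realizing a convex covariance is known, and we have borrowed it. It underlies the upstairs representations of Wolpert and Taqqu [12] and the trawl processes of Barndorff-Nielsen [1]; see Leonte and Veraart [9, section 2.3]. The closest precedent is the discrete-time trawl process with Brownian seed of Doukhan et al. [5, Example 2]. The same overlaps occur as tail correlation functions in Strokorb, Ballani, and Schlather [11]. What we add is the observation that a cycle of length $2m$ leaves enough room for the construction, so that it produces the minimal embedding itself. We have not seen it used to prove the embedding theorem.

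Section 2 fixes the notation, and section 3 contains the proof and two corollaries. Section 4 illustrates the construction and applies it to some standard models. Section 5 compares the proof with the earlier ones.

**2. The minimal circulant embedding.** Let $m\ge1$, let $r=(r_0,\ldots,r_m)$ be a real vector, and let $R$ be the Toeplitz matrix with entries $R_{pq}=r_{|p-q|}$ for $0\le p,q\le m$. The *minimal embedding* of $r$ is the symmetric circulant $2m\times2m$ matrix $S$ with first row $(r_0,r_1,\ldots,r_m,r_{m-1},\ldots,r_1)$. If rows and columns are indexed by the integers modulo $2m$, this says that

$$
S_{pq}=r_d\quad\text{whenever}\quad p-q\equiv\pm d \pmod{2m},\quad 0\le d\le m. \tag{1}
$$

The leading $(m+1)\times(m+1)$ block of $S$ is $R$. Hence, if $S$ is nonnegative definite, the first $m+1$ entries of an $\mathcal N(0,S)$ vector have distribution $\mathcal N(0,R)$. Such vectors can be generated in $O(m\log m)$ operations [4, section 2].

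Monotonicity and convexity are understood in the weak sense. Thus $r$ is *convex and decreasing* if

$$
r_0-r_1\ \ge\ r_1-r_2\ \ge\ \cdots\ \ge\ r_{m-1}-r_m\ \ge\ 0. \tag{2}
$$

**3. Nonnegative definiteness from overlaps.** The following is Theorem 2 of [4]. The proof uses only (1) and (2).

THEOREM 1. *If $r=(r_0,\ldots,r_m)$ is convex, decreasing, and nonnegative, then its minimal embedding $S$ is nonnegative definite.*

*Proof.* Put $a_k=r_k-r_{k+1}$ for $0\le k<m$ and $a_k=0$ for $m\le k<2m$, and read subscripts of $a$ modulo $2m$. By (2), $a_0\ge a_1\ge\cdots\ge a_{2m-1}=0$. For $0\le d\le m$ we have

$$
\sum_{k=0}^{2m-1}\min(a_k,a_{k+d})=\sum_{k=0}^{m-1}a_{k+d}=r_d-r_m. \tag{3}
$$

Indeed, the terms with $k\ge m$ vanish, while for $k<m$ we have $k\le k+d<2m$ and hence $a_{k+d}\le a_k$. The middle sum telescopes. Shifting the index in (3) and using (1) gives

$$
S_{pq}=r_m+\sum_{k=0}^{2m-1}\min(a_{k-p},a_{k-q}). \tag{4}
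$$

Since $\min(u,v)=\int_0^\infty \mathbf 1_{\{u>t\}}\mathbf 1_{\{v>t\}}\,dt$ for $u,v\ge0$, every real vector $x$ satisfies

$$
x^TSx=r_m\Big(\sum_p x_p\Big)^2+\sum_{k=0}^{2m-1}\int_0^\infty\Big(\sum_{p:\ a_{k-p}>t}x_p\Big)^2dt, \tag{5}
$$

which is nonnegative because $r_m\ge0$. □

The sign of $r_m$ played no part in the derivation of (5). We therefore also obtain the stronger form of the theorem that is mentioned after its proof in [4].

COROLLARY 1. *If $r$ is convex and decreasing, then $S$ is nonnegative definite if and only if*

$$
\sigma:=r_0+r_m+2\sum_{k=1}^{m-1}r_k\ \ge\ 0.
$$

*Proof.* Let $e=(1,\ldots,1)^T$, so that $Se=\sigma e$. Write any real vector as $x=ce+y$ with $e^Ty=0$. Then $x^TSx=2m\sigma c^2+y^TSy$, and $y^TSy\ge0$ by (5). Thus $\sigma\ge0$ is sufficient, and taking $x=e$ shows that it is necessary. □

The top step of the staircase gives a lower bound for the spectrum. This bound can also be read from formula (11) of [4].

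COROLLARY 2. *If $m\ge2$ and $r$ is convex, decreasing, and nonnegative, then every eigenvalue of $S$ is at least $r_0-2r_1+r_2$.*

*Proof.* For $a_1\le t<a_0$, the inner sum in (5) consists of the single term $x_k$. Keeping only these values of $t$ gives $x^TSx\ge(a_0-a_1)\,x^Tx$. □

**4. Illustration and standard correlation models.** Take $m=3$ and $r=(7,4,2,1)$, so that $a=(3,2,1,0,0,0)$. Figure 1 shows the staircase and its rotation by one step. Rotations by $0,1,2,3,4,5$ steps overlap the original in areas $6,3,1,0,1,3$. Adding $r_3=1$ gives $(7,4,2,1,2,4)$, which is the first row of $S$, as (4) asserts.

```
    # . . . . .        . # . . . .        . . . . . .
    # # . . . .        . # # . . .        . # . . . .
    # # # . . .        . # # # . .        . # # . . .

     staircase          rotated             overlap
```

FIG. 1. *The staircase for $r=(7,4,2,1)$. The left and right edges of each panel are identified. The overlap is the tail of the staircase and has area $3=r_1-r_3$.*

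More generally, let $r_k=\rho(k/l)$, where $l>0$ and $\rho$ is convex, decreasing, and nonnegative on $[0,\infty)$. Then the hypotheses of Theorem 1 hold for every $m$ and $l$. As in [4, section 4], this covers three standard models:

- the exponential model $e^{-x}$;
- the spherical model, equal to $1-\frac32x+\frac12x^3$ on $[0,1]$ and zero beyond;
- the power model, equal to $(1-x)^\gamma$ on $[0,1]$ and zero beyond, for $\gamma\ge2$.

Each is nonnegative and has a nonpositive, nondecreasing derivative. For the exponential model with $m\ge2$, Corollary 2 bounds the eigenvalues below by $(1-e^{-1/l})^2$, uniformly in $m$.

**5. Discussion.** Compared with the proof in [4], the argument of section 3 removes the diagonalization of $S$, both summations by parts with their boundary terms, and both trigonometric kernels.

The comparison with the proof by triangles is closer. In our notation that proof has three steps. First, one establishes the expansion

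$$
r_d=r_m+\sum_{j=1}^{m}(a_{j-1}-a_j)\max(j-d,0),\qquad 0\le d\le m, \tag{6}
$$

by a double summation. Second, one checks for each $j\le m$ that two arcs of $j$ points on the cycle, offset by $d$, share $\max(j-d,0)$ points. Third, one concludes that each triangle gives a Gram matrix, and adds these matrices with the nonnegative weights in (6).

Our proof omits the first step. Identity (3) is the same check as the second step, and is no longer, but it applies to the given sequence directly. Identity (5) is the third step for a single Gram matrix. The two proofs are related: cutting the staircase into horizontal strips recovers (6), and the corresponding relation in Euclidean space is [11, Proposition 2]. The saving is that the cutting never has to be done. Convexity is used only to decide which of two numbers is the smaller.

Formula (4) also has a probabilistic reading. Under the hypotheses of Theorem 1, let $B_0,\ldots,B_{2m-1}$ be independent standard Brownian motions, and let $\xi$ be a standard normal variable independent of them. Then

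$$
Y_p=r_m^{1/2}\,\xi+\sum_{k=0}^{2m-1}B_k(a_{k-p})
$$

has covariance matrix $S$. Apart from the term in $\xi$, this is a periodic version of the process in [5, Example 2]. It explains why $S$ is a covariance matrix, although the FFT remains the efficient way to sample from it.

Finally, the proof relies on the ordering of the bars along a single cycle. It does not address the conditions for embeddings in two or more dimensions that are sought in [4, section 7].
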